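# Conic Formulations of Distributionally Robust Shortfall Risk: Lower Bounds on Polytopes and a Small Formulation on Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributionally robust shortfall risk (DRSR) of a portfolio is usually optimized by replacing the loss function with a piecewise affine one. For a Kantorovich ball with $N$ samples on a polytope $\Xi$ of description size $|\Xi|$, this gives a conic formulation of accuracy $\varepsilon$ and size $O(N|\Xi|\varepsilon^{-1/2})$. We show that for one sample the bound is sharp up to logarithmic factors. This holds for the 1-norm and the Euclidean norm, and for every loss that is analytic with positive curvature at the risk level. The lower bound is unconditional and covers all formulations built from linear, second order, semidefinite, exponential and power cones. It extends to one linear moment condition on a polytope and to the Delage–Ye ambiguity set on a cube. For the exponential loss, the exponent $1/2$ also cannot be lowered in the running time of any algorithm, unless the strong exponential time hypothesis fails. In contrast, for long-only portfolios, the exponential loss and a 1-norm Kantorovich ball on a box in $[-1,1]^k$, we construct a semidefinite formulation of size $O(Nk^4\log^4(1/\varepsilon))$.

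**Keywords** DRSR, Kantorovich ball, moment conditions, piecewise affine approximation, extended formulation, lower bound

## 1 Introduction

Utility-based shortfall risk, introduced by Föllmer and Schied [8], is the least capital that brings the expected penalty of a position down to a prescribed level. Guo and Xu [11] studied its minimization when the distribution of returns is only known to lie in an ambiguity set $\mathcal P$. In their portfolio model, $\xi\in\mathbb R^k$ is the vector of returns, $X:=\{x\ge0:\sum_jx_j=1\}$ is the set of portfolios, and the risk of $x\in X$ is

$$\text{(DRSR)}\qquad \rho(x):=\inf\Big\{t\in\mathbb R:\ \sup_{P\in\mathcal P}\mathbb E_P[l(-x^T\xi-t)]\le\lambda\Big\}.\tag{1.1}$$

Here $l:\mathbb R\to\mathbb R$ is convex and nondecreasing, and $\lambda$ lies in the interior of its range.

For moment conditions and Kantorovich balls, the finite reformulations in [11] require $l$ to be piecewise affine. This excludes the exponential loss, which gives the entropic risk measure, and the powers $\max\{z,0\}^\alpha$ with $\alpha>1$. The remedy proposed in [11, Section 3.1] is to approximate $l$ by tangents or secants. Combined with the reformulation of Esfahani and Kuhn [7], it reaches accuracy $\varepsilon$ with a program whose size grows as $\varepsilon^{-1/2}$.

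Hsieh and Gan [12] recently obtained the same order for robust expected utility on polyhedral supports. For boxes and the 1-norm, they gave a smaller linear program, still of order $\varepsilon^{-1/2}$, and an exact formulation with up to $N2^k$ constraints. These are the best formulations known to us.

It is elementary that a curved loss needs about $\varepsilon^{-1/2}$ affine pieces. This says little about formulations with auxiliary variables or nonlinear cones. A disc needs as many tangents, yet it has an approximate linear formulation of size $O(\log(1/\varepsilon))$ [2]. Under an empirical distribution, the entropic risk has an exact formulation with $N$ exponential cones. We therefore ask whether the factor $\varepsilon^{-1/2}$ belongs to the robust model or only to the approximation scheme.

Some hardness results are available. Chen and Sim [3] proved that evaluating a worst-case entropic risk under mean and support information is NP-hard; see also [16, Section 5.3]. The underlying difficulty, maximizing a convex function of very few linear forms over a polytope, goes back to Pardalos and Vavasis [20] and Matsui [19]. These results neither identify the exponent of $\varepsilon$ nor give unconditional bounds on formulations. Unconditional bounds are known for polytopes arising in combinatorics [15, 17, 18], and we build on the method of Lee, Raghavendra and Steurer [18]. The additional difficulty here is that $l$ is prescribed, so the hardness must come from its curvature.

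The contributions of the paper are as follows.

- Suppose that $l$ is analytic with positive second derivative at the point where it equals $\lambda$. For every $\delta>0$ and all small $\varepsilon$, we construct a polytope $\Xi$ of description size $|\Xi|\le\varepsilon^{-\delta}$ on which every conic formulation of accuracy $\varepsilon$ (Definition 2.1) has size at least $|\Xi|\varepsilon^{-1/2}$, up to logarithmic factors (Theorem 4.1). The ambiguity set is a Kantorovich ball of fixed radius around one sample, in the 1-norm or the Euclidean norm. The tangent scheme attains this size.

- The same lower bound holds for one linear moment inequality on a polytope, and for the Delage–Ye set on a cube (Corollary 4.1).

- For the exponential loss and a Kantorovich ball on a polytope, no algorithm evaluates $\rho(x)$ within $\varepsilon$ in time $\varepsilon^{-1/2+\delta}$ times a polynomial in the input length, unless the strong exponential time hypothesis fails (Theorem 4.2).

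- For a 1-norm Kantorovich ball on a box, $\varepsilon^{-1/2}$ can be replaced by $\log^4(1/\varepsilon)$ with polynomial dependence on $k$. We prove this for the exponential loss on every box in $[-1,1]^k$, and for analytic losses with positive derivative on boxes of bounded diameter (Theorem 5.1).

Throughout, $\|\cdot\|$ is either the 1-norm or the Euclidean norm, and $\mathsf{dl}_K$ is the associated Kantorovich metric. We write $\mathscr P(\Xi)$ for the probability measures on $\Xi$, $\delta_\xi$ for a point mass, and $[q]:=\{0,\ldots,q-1\}$. For a polytope $\Xi$ given by linear inequalities, $|\Xi|$ is the number of coordinates plus the number of inequalities. All returns lie in $[-1,1]^k$.

## 2 Conic formulations of DRSR

In this section, we define the formulations under comparison and record the size of the tangent scheme.

**Definition 2.1** *Let $\mathcal K$ be a product of positive semidefinite cones, second order cones and arbitrary closed convex cones of dimension at most three. Let $\mathcal L$ be an affine subspace and $\mathcal F$ an affine image of $(\mathbb R^f\times\mathcal K)\cap\mathcal L$. We call this an $\varepsilon$-formulation of $\rho$ if*

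$$\{(x,t):x\in X,\ t\ge\rho(x)+\varepsilon\}\subset\mathcal F\subset\{(x,t):x\in X,\ t\ge\rho(x)-\varepsilon\}.\tag{2.1}$$

*Its size is $\dim\mathcal K$.*

Linear inequalities, exponential cones and three-dimensional power cones are all included. Equations and free variables cost nothing, and the coefficients may be arbitrary real numbers.

Let $z_\lambda$ be the unique solution of $l(z)=\lambda$, and put $\Phi_x(t):=\sup_{P\in\mathcal P}\mathbb E_P[l(-x^T\xi-t)]$. This function is finite, convex and nonincreasing. Since $|x^T\xi|\le1$,

$$|\rho(x)+z_\lambda|\le1,\qquad \Phi_x(\rho(x))=\lambda,\qquad \Phi_x(2-z_\lambda)\le l(z_\lambda-1)<\lambda.\tag{2.2}$$

Given samples $\xi^1,\ldots,\xi^N\in\Xi$ and a radius $r>0$, the Kantorovich ball is

$$\mathcal P:=\Big\{P\in\mathscr P(\Xi):\ \mathsf{dl}_K\Big(P,\frac1N\sum_{i=1}^N\delta_{\xi^i}\Big)\le r\Big\}.\tag{2.3}$$

The following estimate is a direct consequence of [7, 11]; compare [12, Remark 3.8].

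**Proposition 2.1** *Let $\Xi\subset[-1,1]^k$ be a polytope and let $\mathcal P$ be given by (2.3). For $0<\varepsilon\le1$, there is an $\varepsilon$-formulation of size at most $CN|\Xi|\varepsilon^{-1/2}$, where $C$ depends only on $l$ and $\lambda$.*

**Proof.** There is a maximum $l_K\le l$ of $K$ tangents with $l-l_K=O(K^{-2})$ on $[z_\lambda-3,z_\lambda+3]$; see [21]. By (2.2) and convexity,

$$\Phi_x(\rho(x)-\varepsilon)\ge\lambda+\varepsilon\,(\lambda-l(z_\lambda-1))/3.$$

Hence, for some $K=O(\varepsilon^{-1/2})$, the feasible set obtained by replacing $l$ with $l_K$ satisfies (2.1). Its dual description in [11, Section 3.3] has size $O(|\Xi|)$ for each of the $NK$ pairs of a sample and a tangent. □

Our lower bounds need only a local condition on the loss.

**Assumption 2.1** *The function $l$ is real analytic near $z_\lambda$, and $l''(z_\lambda)>0$.*

**Remark 2.1** The assumption holds for the exponential and power losses at every $\lambda>0$. It also holds if they are continued affinely outside a compact neighbourhood of $z_\lambda$, as needed for the Lipschitz condition in [11, Assumption 2.1].

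## 3 Construction of the support set

We construct a small polytope that nearly touches a prescribed curve at a very large number of points. The contact points are labelled by strings of digits, and these digits are readable from the coordinates.

### 3.1 A polytope that penalizes fractional digits

For a polynomial $f$ in the variable $u$, let $\|f\|_c$ be the sum of the absolute values of its coefficients. Fix integers $q,d\ge2$ and $n\ge1$, and put

$$\beta:=\frac1{10q},\qquad \phi_j(u):=\frac jq+\beta u.$$

For real $j\in[0,q-1]$ we have $\|\phi_j\|_c\le1$, and hence $\|f\circ\phi_j\|_c\le\|f\|_c$.

Consider linear functionals $\nu_{ij}$, with $1\le i\le n$ and $j\in[q]$, on the polynomials of degree at most $d$. We use the numbers $\nu_{ij}(u^s)$ as coordinates. Define

$$\pi_{ij}:=\nu_{ij}(1),\qquad \mu_i(f):=\sum_j\nu_{ij}(f\circ\phi_j),\qquad \mu_{n+1}(f):=f(0).$$

Let $\Pi$ be the polytope

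$$0\le\nu_{ij}(u^s)\le\pi_{ij}\quad(0\le s\le d),\qquad \sum_j\nu_{ij}=\mu_{i+1}\quad(1\le i\le n).\tag{3.1}$$

It is a chain of disjunctive hulls in the sense of Balas [1]. The idea of forcing digits to be integral through one concave term comes from [19, 20].

By (3.1), each $\pi_i=(\pi_{ij})_j$ is a probability vector. Moreover $|\nu_{ij}(f)|\le\pi_{ij}\|f\|_c$ and $\mu_1(u)\in[0,1]$. We measure how fractional a point $v\in\Pi$ is by

$$\Delta(v):=\sum_{i=1}^n\big(1-\max_j\pi_{ij}\big).$$

Each string $(s_1,\ldots,s_n)\in[q]^n$ defines an *integral point* of $\Pi$ as follows. Put $u_{n+1}=0$ and $u_i=\phi_{s_i}(u_{i+1})$. Let $\nu_{i,s_i}$ be evaluation at $u_{i+1}$, and let the other $\nu_{ij}$ vanish. Then $\mu_i$ is evaluation at $u_i$.

**Lemma 3.1** *Let $g$ be a polynomial of degree at most $d$ with $\|g''-2\|_c\le1/2$. Then for every $v\in\Pi$,*

$$\mu_1(g)-g(\mu_1(u))\ge\beta^{2n}\Delta(v).$$

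*Both sides vanish at integral points.*

**Proof.** Put $J_i(g):=\mu_i(g)-g(\mu_i(u))$, so that $J_{n+1}=0$. Fix $i$, and let $\bar\jmath$ and $\mathrm{Var}_i$ be the mean and the variance of $\pi_i$. Since $\mu_i(u)=\phi_{\bar\jmath}(\mu_{i+1}(u))$,

$$J_i(g)=\sum_j\nu_{ij}(g\circ\phi_j-g\circ\phi_{\bar\jmath})+\beta^2J_{i+1}(\beta^{-2}g\circ\phi_{\bar\jmath}).\tag{3.2}$$

With $t_j:=(j-\bar\jmath)/q$, Taylor's formula gives

$$g\circ\phi_j-g\circ\phi_{\bar\jmath}=t_j\,g'\circ\phi_{\bar\jmath}+t_j^2\int_0^1(1-\theta)\,g''\circ\phi_{\bar\jmath+\theta(j-\bar\jmath)}\,d\theta.$$

The value of $\nu_{ij}$ on each composition of $g''$ in the integral is at least $3\pi_{ij}/2$. So the second order terms contribute at least $3\mathrm{Var}_i/(4q^2)$ to the sum in (3.2).

In the first order terms, we may remove the constant coefficient of $g'\circ\phi_{\bar\jmath}$, because $\sum_j\pi_{ij}t_j=0$. What remains is an antiderivative of $\beta\,g''\circ\phi_{\bar\jmath}$, and has norm at most $5\beta/2=1/(4q)$. If $j,j'$ are independent with law $\pi_i$, then their integrality gives

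$$\mathbb E|j-\bar\jmath|\le\mathbb E|j-j'|\le\mathbb E(j-j')^2=2\mathrm{Var}_i.$$

So the first order terms contribute at least $-\mathrm{Var}_i/(2q^2)$.

The sum in (3.2) is therefore at least $\mathrm{Var}_i/(4q^2)=25\beta^2\mathrm{Var}_i$. As $2\mathrm{Var}_i\ge\mathrm{Prob}(j\ne j')\ge1-\max_j\pi_{ij}$, it is at least $\beta^2(1-\max_j\pi_{ij})$. Finally, $\beta^{-2}g\circ\phi_{\bar\jmath}$ has second derivative $g''\circ\phi_{\bar\jmath}$, so it again satisfies the hypothesis of the lemma. Iterating (3.2) yields $J_1(g)\ge\sum_i\beta^{2i}(1-\max_j\pi_{ij})$. The last assertion is immediate. □

### 3.2 Fitting the polytope to the loss

For $z_0$ near $z_\lambda$, define the normalized loss

$$\Lambda(z):=\frac52\cdot\frac{l(z_0+z)-l(z_0)}{l'(z_0)}.$$

It is convex and nondecreasing, with $\Lambda(0)=0$ and $\Lambda'(0)=5/2$. For $z$ near $0$, let

$$\Gamma(z):=\begin{cases}\Lambda(z)-2z&\text{for the 1-norm},\\ z\sqrt{(\Lambda(z)/z)^2-4}&\text{for the Euclidean norm}.\end{cases}$$

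Then $\|(-2z,\Gamma(z))\|=\Lambda(z)$ for small $z\ge0$. Along this curve, the cost of transporting mass from the origin equals the resulting increase of the normalized loss. Let $\Gamma_d$ be the Taylor polynomial of $\Gamma$ at $0$ of degree $d$.

**Lemma 3.2** *Under Assumption 2.1, there is a rational $h\in(0,1/10]$ such that, for $z_0:=z_\lambda-h/2$ and every $d\ge2$, the following hold.*

*(i) $\alpha:=h^2\Gamma''(0)/2>0$, and $5/2\le\Lambda'\le3$ on $[0,3h]$.*

*(ii) $|\Gamma-\Gamma_d|\le2^{-d}$ on $[0,2h]$.*

*(iii) The polynomial $g(u):=\Gamma_d(h+hu)$ satisfies $\|g\|_c\le1/4$ and $\|g''-2\alpha\|_c\le\alpha/2$.*

**Proof.** We have $l'(z_\lambda)>0$, and the radicand equals $9/4$ at $z=0$. So $\Gamma$ is holomorphic in $(z_0,z)$ near $(z_\lambda,0)$. Its Taylor coefficients in $z$ are thus bounded by $MR^{-s}$, with $M,R>0$ independent of $z_0$ near $z_\lambda$. Also, $\Gamma''(0)$ equals $\Lambda''(0)$ for the 1-norm and $\frac53\Lambda''(0)$ for the Euclidean norm. It is therefore bounded away from zero, and (i) holds for small $h$.

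Put $\theta=2h/R$. Since $\Gamma(0)=0$ and $\|(1+u)^s\|_c=2^s$, the three quantities in (ii) and (iii) are at most

$$M\sum_{s>d}\theta^s,\qquad M\sum_{s\ge1}\theta^s,\qquad M\sum_{s\ge3}s^2\theta^s=O(h^3),$$

respectively. As $\alpha$ is of order $h^2$, every sufficiently small $h$ works. □

From now on $h,z_0,\alpha$ are fixed. Let $n$ be even, put

$$\vartheta:=\beta^{3n},\qquad d:=\lceil\log_2(1/\vartheta)\rceil,$$

and take $q$ so large that $\sqrt\vartheta\le h/2$. For $v\in\Pi$ define

$$z(v):=h+h\mu_1(u)\in[h,2h],\qquad y(v):=\mu_1(g)+\vartheta.$$

Lemma 3.1, applied to $g/\alpha$, and Lemma 3.2(ii) give

$$y(v)-\Gamma(z(v))\ge\alpha\beta^{2n}\Delta(v),\qquad y(v)-\Gamma(z(v))\le2\vartheta\ \text{ at integral points}.\tag{3.3}$$

Let $\Pi'\subset[0,1]^{n_0}$ be a nonempty polytope obtained from $\Pi$ by adding coordinates and constraints. We call a point of $\Pi'$ integral if its part in $\Pi$ is integral. Put $\sigma:=\sqrt\vartheta/(1+n_0)$ and

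$$\xi(v):=\big(-2z(v),\ \tilde y(v),\ 0,\ -\sigma,\ \sigma v\big),\qquad \Xi:=\{\theta\xi(v):0\le\theta\le1,\ v\in\Pi'\}.\tag{3.4}$$

Here $\tilde y(v):=y(v)-\sigma(1+\|v\|_1)$ for the 1-norm, and $\tilde y(v):=y(v)$ for the Euclidean norm.

**Proposition 3.1** *The set $\Xi$ is a polytope with $0\in\Xi$ and $|\Xi|=O(|\Pi'|)$. On $\Xi$, the 1-norm is a linear function and is at most $1$. Moreover,*

$$\|\xi(v)\|\ge\Lambda(z(v))+\frac\alpha2\beta^{2n}\Delta(v)\quad\text{for all }v\in\Pi',\tag{3.5}$$

*and, with $C_0:=2+1/(4h)$,*

$$\|\xi(v)\|\le\Lambda(z(v))+C_0\vartheta\quad\text{at integral points}.\tag{3.6}$$

**Proof.** The quantities $\theta$ and $\theta v$ are multiples of coordinates of $\theta\xi(v)$, and the first three coordinates are linear in them. Homogenizing the inequalities of $\Pi'$ therefore describes $\Xi$.

We have $y\ge\Gamma(z)\ge z/2\ge\sqrt\vartheta\ge\sigma(1+\|v\|_1)$. Hence every coordinate has constant sign on $\Xi$. Also $\|\xi(v)\|_1\le4h+1/4+\vartheta+\sqrt\vartheta\le1$.

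For the 1-norm, $\|\xi(v)\|=2z+y=\Lambda(z)+y-\Gamma(z)$, and both estimates follow from (3.3).

For the Euclidean norm, $\Gamma(z)\ge3z/2$. So the derivative of $y\mapsto\sqrt{4z^2+y^2}$ lies in $[3/5,1]$ for $y\ge\Gamma(z)$. The remaining coordinates increase the norm by at most $\sigma^2(1+n_0)/(4h)\le\vartheta/(4h)$. Again (3.3) gives both estimates. □

## 4 Lower bounds

A formulation yields a factorization of the matrix of slacks of valid inequalities at feasible points [9, 24]. We first exhibit a matrix that has no small factorization. We then find it among the slacks of (DRSR).

### 4.1 A factorization bound

Fix $m\ge4$. Let $\mathcal E$ be the set of three-element subsets of $\{1,\ldots,m\}$, let $\mathcal E_i$ consist of those containing $i$, and put $e_0:=\{m-2,m-1,m\}$. Define the groups

$$\Sigma_i:=\Big\{a_i\in\{\pm1\}^{\mathcal E_i}:\prod_{e\in\mathcal E_i}a_{i,e}=1\Big\},\qquad \Sigma:=\Sigma_1\times\cdots\times\Sigma_m.$$

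For $A\subset\mathcal E$, let $\chi_A(a):=\prod_{e\in A}\prod_{i\in e}a_{i,e}$. Let $\mathrm{sgn}(A):=-1$ if $e_0\in A$, and $\mathrm{sgn}(A):=1$ otherwise.

We say that $a$ *violates* $e$ if $\chi_{\{e\}}(a)\ne\mathrm{sgn}(\{e\})$. This depends only on $(a_i)_{i\in e}$. Let $V(a)$ be the number of violated triples. Since $\chi_{\mathcal E}=1$, we have $V\ge1$.

The *support* of a character of a product group is the set of factors on which it is nontrivial. Expectations over groups are uniform. The next lemma adapts the parity construction of Grigoriev [10] and Schoenebeck [22].

**Lemma 4.1** *There is a function $H:\Sigma\to\mathbb R$ with $\mathbb EH=1$, $\mathbb E[HV]=0$ and the following property. If $\Psi$ is a set of characters such that no product of two of them has full support, then $\mathbb E[Hf^2]\ge0$ for all $f$ in the span of $\Psi$.*

**Proof.** Let $\mathcal A$ consist of the sets $A\subset\mathcal E$ that are disjoint from some $\mathcal E_i$. Suppose that $A,B\in\mathcal A$ and that $i$ is outside the support of $\chi_{A\triangle B}$. Then $(A\triangle B)\cap\mathcal E_i$ is either empty or all of $\mathcal E_i$. Some triple contains $i$, an index missed by $A$ and an index missed by $B$. That triple is not in $A\triangle B$, so the intersection is empty.

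Two facts follow. Distinct members of $\mathcal A$ give distinct characters. Also, $A\triangle B\in\mathcal A$ whenever $A,B\in\mathcal A$ and $\chi_{A\triangle B}$ does not have full support.

Put $H:=\sum_{A\in\mathcal A}\mathrm{sgn}(A)\chi_A$. The empty set and all singletons belong to $\mathcal A$, and $V=\sum_e(1-\mathrm{sgn}(\{e\})\chi_{\{e\}})/2$. Thus $\mathbb EH=1$ and $\mathbb E[HV]=0$.

Call $\chi,\chi'\in\Psi$ equivalent if $\chi\chi'=\chi_A$ for some $A\in\mathcal A$. By the second fact, this is an equivalence relation. Inequivalent characters satisfy $\mathbb E[H\chi\chi']=0$. Within a class, fix $\chi_0$ and write $\chi=\chi_0\chi_{A(\chi)}$ with $A(\chi)\in\mathcal A$. The second fact gives $\mathbb E[H\chi\chi']=\mathrm{sgn}(A(\chi))\,\mathrm{sgn}(A(\chi'))$. So the matrix $(\mathbb E[H\chi\chi'])_{\chi,\chi'\in\Psi}$ is positive semidefinite. □

Let $\Omega:=\prod_{i=1}^m\Sigma_i^q$. An element $\omega\in\Omega$ has an entry $\omega_{ij}\in\Sigma_i$ in each *cell* $(i,j)$, $j\in[q]$. For $S=(s_1,\ldots,s_m)\in[q]^m$, put $\omega_S:=(\omega_{i,s_i})_i\in\Sigma$. We identify $S$ with the set of cells $(i,s_i)$.

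Matrices of the form below, the test function $H$, and the passage to factors of low degree all follow [18]. The bound in [18, Theorem 1.8] loses a factor of two in the exponent and concerns one semidefinite cone. We need the full exponent and products of cones, so we give a complete proof.

**Proposition 4.1** *Let $M(S,\omega):=V(\omega_S)-1+\theta_S$, where $0\le\theta_S\le1/2$. Suppose that $M$ is a sum of $J_0$ nonnegative matrices of rank at most three and of matrices $\mathrm{Tr}(A_{b,S}B_{b,\omega})$, where $A_{b,S}$ and $B_{b,\omega}$ are positive semidefinite of order $d_b$. Then*

$$J_0+\sum_bd_b^2\ge c_m\Big(\frac q{\log q}\Big)^m,$$

*where $c_m>0$ depends only on $m$.*

**Proof.** All constants in this proof depend only on $m$. Put $E:=|\mathcal E|$, $\eta:=1/(4E)$ and $L:=\|H\|_\infty+1$, and let $H_S(\omega):=H(\omega_S)+\eta$. Then $0\le M\le E$ and $|H_S|\le L$. By Lemma 4.1,

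$$\mathbb E[H_SM(S,\cdot)]\le-1/4\quad\text{for every }S.\tag{4.1}$$

*Step 1: removing the matrices of rank three.* Let $\eta':=(16LE)^{-2}$. Divide each nonzero row of such a matrix by its mean. The resulting rows lie on the unit sphere of a subspace of $L^1(\Omega)$ of dimension at most three. So at most $(3/\eta')^3$ of them form an $\eta'$-net for the rest. Replace each row by its mean times a nearest element of the net. This gives a sum of at most $(3/\eta')^3$ nonnegative matrices of rank one.

We obtain a matrix $\tilde M(S,\omega)=\mathrm{Tr}(A_SB_\omega)$ with block diagonal positive semidefinite factors, such that

$$\mathbb E|\tilde M(S,\cdot)-M(S,\cdot)|\le\eta'E\quad\text{for every }S.\tag{4.2}$$

There are $O(J_0)$ new blocks, each of order one. We include them among the $d_b$, and it suffices to bound $\sum_bd_b^2$. We may assume that $R:=\sum_bd_b\le q^m$.

*Step 2: factors of low degree.* The degree of a function on $\Omega$ is the largest number of cells in the support of a character in its Fourier expansion. For an integer $T$, let $\mathcal B$ be the convex cone of block diagonal matrix functions with blocks $Q_bQ_b^T$. Here $Q_b$ has $d_b$ rows, any number of columns, and entries of degree at most $mT$. We claim that, for some $T=O(\log q)$, there is $B'\in\mathcal B$ with

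$$\mathbb E[H_S\,\mathrm{Tr}(A_SB')]<0\quad\text{for every }S.\tag{4.3}$$

Otherwise, separation from the open negative orthant gives a probability vector $(p_S)$ such that

$$\sum_Sp_S\,\mathbb E[H_S\,\mathrm{Tr}(A_SB')]\ge0\quad\text{for all }B'\in\mathcal B.\tag{4.4}$$

By (4.1), the event $\sum_Sp_SH_SM(S,\cdot)\le-1/8$ has probability at least $1/(8LE)$. By (4.2) and Markov's inequality, the event $\sum_Sp_S|\tilde M-M|>1/(16L)$ has probability at most $1/(16LE)$. So, with probability at least $\kappa_0:=1/(32LE)$,

$$\sum_Sp_SH_S(\omega)\tilde M(S,\omega)\le-\frac1{16},\qquad \sum_Sp_S\tilde M(S,\omega)\le2E.\tag{4.5}$$

Let $\bar A:=\sum_Sp_SA_S$, let $C$ be the square root of its pseudoinverse, and put

$$F(\omega):=\frac1L\sum_Sp_SH_S(\omega)\,CA_SC.$$

Then $-I\preceq F\preceq I$, and the entries of $F$ have degree at most $m$. With $\tilde B:=\bar A^{1/2}B_\omega\bar A^{1/2}$, the two sums in (4.5) equal $L\,\mathrm{Tr}(F\tilde B)$ and $\mathrm{Tr}\,\tilde B$. Thus $F(\omega)$ has an eigenvalue at most $-\kappa_0$ whenever (4.5) holds.

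Take $B':=C(I-F)^{2T}C\in\mathcal B$. The left side of (4.4) becomes

$$L\,\mathbb E\,\mathrm{Tr}\big(F(I-F)^{2T}\big)\le L\big(R-\kappa_0^2(1+\kappa_0)^{2T}\big).$$

This is negative for a suitable $T=O(\log q)$ that does not depend on $(p_S)$. The contradiction proves (4.3).

*Step 3: one block serves few rows.* Fix a block $b$ of $B'$ and write $Q_b=\sum_\chi\hat Q_\chi\chi$. Put

$$W:=\sum_\chi\hat Q_\chi\hat Q_\chi^T,\qquad \mathrm{wt}(\chi):=\mathrm{Tr}(W^+\hat Q_\chi\hat Q_\chi^T),$$

where $W^+$ is the pseudoinverse. Then $\sum_\chi\mathrm{wt}(\chi)\le d_b$ and $\hat Q_\chi\hat Q_\chi^T\preceq\mathrm{wt}(\chi)W$.

Define $\kappa$ by $2L\sqrt{2^m\kappa}=\eta$. Call a set $U$ of cells *heavy* if the characters whose support contains $U$ have total weight more than $\kappa$. Subsets of heavy sets are heavy. There are at most $d_b(mT)^j/\kappa$ heavy sets of size $j$. A union of two heavy sets is also a disjoint union of two heavy sets. Hence at most

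$$(m+1)\,d_b^2\,(mT)^m/\kappa^2\tag{4.6}$$

rows $S$ are unions of two heavy sets.

Let $S$ be any other row, and put $Y:=A_{b,S}^{1/2}Q_b$. Let $Y'$ be the part of the Fourier expansion of $Y$ in which $S\cap\operatorname{supp}\chi$ is heavy. The omitted characters have total weight at most $2^m\kappa$. By Parseval's identity, in the Frobenius norm,

$$\mathbb E\|Y-Y'\|_F^2\le2^m\kappa\,\mathrm{Tr}(A_{b,S}W)=2^m\kappa\,\mathbb E\|Y\|_F^2,\qquad \mathbb E\|Y'\|_F^2\le\mathbb E\|Y\|_F^2.$$

Fix the entries of $\omega$ outside $S$. Each entry of $Y'$ is then a combination of characters of $\Sigma$ with heavy supports, and no two of these supports cover $S$. Lemma 4.1 gives $\mathbb E[H(\omega_S)\|Y'\|_F^2]\ge0$. By the Cauchy–Schwarz inequality,

$$\mathbb E[H_S\|Y\|_F^2]\ge\big(\eta-2L\sqrt{2^m\kappa}\big)\,\mathbb E\|Y\|_F^2=0.$$

So block $b$ contributes a negative term to (4.3) for at most the number of rows in (4.6). Every row needs such a term. Therefore $q^m\le(m+1)\kappa^{-2}(mT)^m\sum_bd_b^2$. □

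### 4.2 Kantorovich ball and moment conditions

With the single sample $\xi^1=0$, the ball (2.3) is

$$\mathcal P=\{P\in\mathscr P(\Xi):\ \mathbb E_P\|\xi\|\le r\}.\tag{4.7}$$

**Theorem 4.1 (Size of conic formulations)** *Let Assumption 2.1 hold, and fix the 1-norm or the Euclidean norm. There is $r>0$ such that, for every $\delta>0$, there are $c,C>0$ with the following property. For all sufficiently small $\varepsilon$, there is a polytope $\Xi$ in the unit ball, with $0\in\Xi$ and $|\Xi|\le\varepsilon^{-\delta}$, such that every $\varepsilon$-formulation of $\rho$ for the ambiguity set (4.7) has size at least*

$$\frac{c\,|\Xi|\,\varepsilon^{-1/2}}{\log^C(1/\varepsilon)}.\tag{4.8}$$

**Proof.** Put $r:=\Lambda(h/2)\in[5h/4,3h/2]$. Since $z_0+h/2=z_\lambda$, for every bounded random variable $Z$,

$$\mathbb E[l(z_0+Z)]\le\lambda\iff\mathbb E[\Lambda(Z)]\le r.\tag{4.9}$$

Fix an even $n\ge14$ with $3/(2n)<\delta$, and let $m:=n+3$. Put

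$$\tau:=\frac{\alpha\beta^{2n}}{6|\mathcal E|},$$

and let $q$ be the largest integer for which $\varepsilon\le\tau/100$. Then $q$ is of order $\varepsilon^{-1/(2n)}$. Constants may depend on $n$, and $q$ is assumed large.

*Step 1: the support set.* For each $e\in\mathcal E$, add to $\Pi$ a probability vector $w_e$ on $[q]^e$. Require that its marginal on each $i\in e$ with $i\le n$ is $\pi_i$. Require also that its marginal on $e\cap e_0$ agrees with that of $w_{e_0}$. This defines $\Pi'$, and (3.4) defines $\Xi$.

Since $d=O(\log q)$, both $n_0$ and $|\Xi|$ are of order $q^3$. In particular $|\Xi|\le\varepsilon^{-\delta}$. Each $S\in[q]^m$ gives an integral point $v_S\in\Pi'$ in which $w_e$ is the point mass at $(s_i)_{i\in e}$. Write $\xi_S:=\xi(v_S)$ and $z_S:=z(v_S)$.

*Step 2: acceptable portfolios.* For $\omega\in\Omega$, call a coordinate $w_e(s)$ *marked* if $(\omega_{i,s_i})_{i\in e}$ violates $e$. Let $V_\omega(v)$ be the sum of the marked coordinates of $v$. Then $V_\omega(v_S)=V(\omega_S)$. We claim that

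$$V_\omega(v)\ge1-|\mathcal E|\Delta(v)\quad\text{for all }v\in\Pi'.\tag{4.10}$$

For $i\le n$, choose $s_i$ maximizing $\pi_{ij}$ over $j$. Draw the last three entries of $S$ from $w_{e_0}$. The law of $(s_i)_{i\in e}$ is obtained by drawing from $w_e$ and overwriting each coordinate $i\le n$ with $s_i$. This changes the draw with probability at most $\Delta(v)$. Hence $1\le\mathbb E_SV(\omega_S)\le V_\omega(v)+|\mathcal E|\Delta(v)$, which is (4.10).

Let $x_\omega$ put weight $1/2$ on the first asset. Let it put weight $\tau/\sigma$ on the fourth asset and on each asset that corresponds to a marked coordinate. These latter weights total at most $(1+n_0)^2\tau/\sqrt\vartheta=O(q^{6-n/2})$, which is less than $1/2$. Put the remaining weight on the third asset. Then $x_\omega\in X$ and

$$-x_\omega^T\xi(v)=z(v)+\tau(1-V_\omega(v)).\tag{4.11}$$

By (4.10), Lemma 3.2(i) and (3.5),

$$\Lambda(-x_\omega^T\xi(v))\le\Lambda(z(v))+3\tau|\mathcal E|\Delta(v)\le\|\xi(v)\|.$$

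Since $\Lambda$ is convex and $\Lambda(0)=0$, it follows that $\Lambda(-x_\omega^T\xi)\le\|\xi\|$ on all of $\Xi$. By (4.7) and (4.9), $\rho(x_\omega)\le-z_0$.

*Step 3: valid inequalities.* Put

$$p_S:=\frac r{\Lambda(z_S)+(C_0+1)\vartheta}\in\Big[\frac15,1\Big],\qquad P_S:=(1-p_S)\delta_0+p_S\delta_{\xi_S}.$$

By (3.6), $P_S\in\mathcal P$. The rest of the proof uses only these two properties of $\mathcal P$:

$$P_S\in\mathcal P\ \text{ for all }S,\qquad \rho(x_\omega)\le-z_0+\varepsilon\ \text{ for all }\omega.\tag{4.12}$$

If $t\ge\rho(x)$, then $\mathbb E_{P_S}[\Lambda(-x^T\xi-t-z_0)]\le r$. Bounding $\Lambda$ below by its tangents at $0$ and at $z_S$, we get $f_S(x,t)\ge0$ for the affine function

$$f_S(x,t):=r+\tfrac52(1-p_S)(t+z_0)-p_S\big[\Lambda(z_S)+\Lambda'(z_S)(-x^T\xi_S-t-z_0-z_S)\big].$$

Let $\mathcal F$ be an $\varepsilon$-formulation. By (2.1) and (4.12), $f_S(x,t+\varepsilon)\ge0$ on $\mathcal F$, and $(x_\omega,-z_0+2\varepsilon)\in\mathcal F$. By (4.11), the normalized slacks are

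$$M(S,\omega):=\frac{f_S(x_\omega,-z_0+3\varepsilon)}{p_S\Lambda'(z_S)\tau}=V(\omega_S)-1+\theta_S,$$

where $\theta_S$ does not depend on $\omega$ and

$$0\le\theta_S\le\frac{(C_0+1)\vartheta+9\varepsilon}{\tau/2}\le\frac12.$$

*Step 4: factorization.* A second order cone of dimension $s$ can be expressed through $O(s)$ cones of dimension at most three [2]. So we may assume that no larger second order cone occurs.

Replace $\mathcal K$ by its smallest face that contains the conic parts of all feasible points. This face is a product of faces $\mathcal K_b$. Each of them is isomorphic to a semidefinite cone or has dimension at most three. Slater's condition now holds in the span of the face.

By conic duality, an affine function that is nonnegative on the feasible set equals there a nonnegative constant plus $\sum_b\langle A_b,Y_b\rangle$. Here $Y_b\in\mathcal K_b$ are the conic variables, and $A_b$ lies in the dual of $\mathcal K_b$. Apply this to each function $f_S(x,t+\varepsilon)$, and evaluate at preimages of the points $(x_\omega,-z_0+2\varepsilon)$. We obtain a decomposition of $M$ as in Proposition 4.1, in which the constants contribute one matrix of rank at most one.

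The size of $\mathcal F$ is therefore at least a constant times $q^{n+3}/\log^mq$. Since $q^3$ is of order $|\Xi|$ and $q^n$ is of order $\varepsilon^{-1/2}$, this is (4.8). □

We turn to the moment conditions of [11, Section 3.1]. The ambiguity set of Delage and Ye [4], restricted to a cube, is

$$\Big\{P\in\mathscr P([-1,1]^{k'}):\ \mathbb E_P[\zeta-\mu]^T\hat\Sigma^{-1}\mathbb E_P[\zeta-\mu]\le\gamma_1,\ \ \mathbb E_P[(\zeta-\mu)(\zeta-\mu)^T]\preceq\gamma_2\hat\Sigma\Big\},\tag{4.13}$$

where $\zeta$ is the vector of returns.

**Corollary 4.1** *Let Assumption 2.1 hold, and let $r$ and $\Xi$ be given by Theorem 4.1 for the 1-norm. The lower bound (4.8) also holds in the following cases.*

*(i) $\mathcal P=\{P\in\mathscr P(\Xi):\mathbb E_P[a^T\xi]\le r\}$, for a suitable sign vector $a$.*

*(ii) $\mathcal P$ is the set (4.13) with $k'=|\Xi|$, $\gamma_1=r^2$, $\gamma_2=1$, and suitable $\mu$ and $\hat\Sigma\succ0$.*

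**Proof.** Part (i). By Proposition 3.1, $\|\xi\|_1=a^T\xi$ on $\Xi$ for some sign vector $a$. So this set equals (4.7).

Part (ii). Write $\Xi=\{\xi:G\xi\le b\}$, and put $\mathcal T\xi:=(\xi,-\mathbf 1+\kappa(b-G\xi))$. For small $\kappa>0$, we have $\mathcal T(\mathbb R^k)\cap[-1,1]^{k'}=\mathcal T(\Xi)$. Let $B$ be the linear part of $\mathcal T$, and define

$$\mu:=\mathcal T0,\qquad Z:=(aa^T+\vartheta^2I)^{-1},\qquad \hat\Sigma_s:=BZB^T+sI\quad(s\ge0).$$

Let $\mathcal P_s$ be the set (4.13) with $\hat\Sigma=\hat\Sigma_s$. We write its first condition as $\mathbb E[\zeta-\mu]\mathbb E[\zeta-\mu]^T\preceq r^2\hat\Sigma_s$, which also makes sense for $s=0$. Setting the weights of the new assets to zero does not increase the size of a formulation. So it suffices to verify (4.12) for the marginals of $\mathcal P_s$ on the first $k$ coordinates, for some $s>0$.

By (3.6), $\xi_S^TZ^{-1}\xi_S\le(\|\xi_S\|_1+\vartheta)^2\le r^2/p_S^2$. Also $r^2/p_S\le1$. Hence the image of $P_S$ under $\mathcal T$ belongs to every $\mathcal P_s$.

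Every member of $\mathcal P_0$ is concentrated on $\mathcal T(\Xi)$, by the second moment condition. By the first condition, its marginal satisfies $\mathbb E[a^T\xi]\le r$. Step 2 of the preceding proof thus gives $\Phi_{x_\omega}(-z_0)\le\lambda$ for $\mathcal P_0$. By (2.2) and convexity, $\Phi_{x_\omega}(-z_0+\varepsilon)<\lambda$ for $\mathcal P_0$.

The sets $\mathcal P_s$ are weakly compact and decrease to $\mathcal P_0$ as $s\downarrow0$. As $\Omega$ is finite, these strict inequalities persist for some $s>0$. □

**Remark 4.1** (i) By Proposition 2.1, the bound in Theorem 4.1 is sharp up to the logarithmic factor. We do not address the optimal dependence on $N$.

(ii) Since $\delta$ is arbitrary, no family of formulations has size polynomial in $|\Xi|$ and $\log(1/\varepsilon)$. In particular, the robust entropic risk on polytopes has no exact exponential cone formulation of polynomial size.

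(iii) The hard instances are worst-case constructions. Their supports are not full-dimensional, and many of their assets have very small returns.

### 4.3 Extension to running time

An algorithm need not use a conic formulation, so Theorem 4.1 does not bound running time. The support set of Section 3 gives such a bound as well. Recall that the strong exponential time hypothesis [13] denies the existence of $c<1$ such that, for every fixed $w$, $w$-SAT with $n'$ variables can be solved in time $O(2^{cn'})$.

**Theorem 4.2 (Running time)** *Let $l=\exp$ and $\lambda=1$, and fix the 1-norm or the Euclidean norm. Consider the problem of computing $\rho(x)$ within $\varepsilon$ for the set (4.7), given a rational polytope $\Xi\ni0$ in the unit ball and rational $x,r,\varepsilon$. This problem is NP-hard. If, for some $\delta\in(0,1/2)$, it can be solved in time $\varepsilon^{-1/2+\delta}$ times a polynomial in the input length, then the strong exponential time hypothesis fails.*

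**Proof.** Here $\Lambda(z)=\frac52(e^z-1)$ for every $z_0$, and

$$\rho(x)=\log\Big(1+\frac25\Theta\Big),\qquad \Theta:=\sup_{P\in\mathcal P}\mathbb E_P[\Lambda(-x^T\xi)].$$

Take a $w$-SAT formula with $n'$ variables, where $w$ is fixed and $n'$ is large. Let $b:=\lceil\log_2n'\rceil$ and $q:=2^b$, and let $n$ be the least even integer with $n\ge n'/b$. Each of the $n$ digits encodes at most $b$ variables. The probability of a literal under the corresponding $\pi_i$ is a linear function on $\Pi$.

Obtain $\Pi'$ by requiring, for each clause, that the probabilities of its literals sum to at least one. Emptiness of $\Pi'$ can be tested by linear programming, and it implies that the formula is unsatisfiable. If $\Pi'$ is nonempty, define $\Xi$ by (3.4), and take $r:=h$ and $x:=(1/2,0,1/2,0,\ldots,0)$. Then $-x^T\xi(v)=z(v)$.

This instance can be written down in polynomial time. Indeed, $q\le2n'$, $d=O(n')$, and $\sqrt\vartheta$ is rational with $O(n')$ bits. The Taylor coefficients of $\Gamma$ are rational. They are obtained from the exponential series and, for the Euclidean norm, from the binomial series of the square root at $9/4$.

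Suppose that the formula is satisfiable. Then $\Pi'$ contains an integral point $v$. Moving mass $h/\|\xi(v)\|\le1$ from $0$ to $\xi(v)$ and using (3.6), we obtain $\Theta\ge h-C_0\vartheta$.

Suppose that it is unsatisfiable, and let $v\in\Pi'$. The most probable digits falsify some clause. Each literal of that clause has probability at most $\Delta(v)$, so $\Delta(v)\ge1/w$. By (3.5), the bound $\|\xi(v)\|\le1$ and convexity,

$$\Lambda(-x^T\xi)\le\Big(1-\frac{\alpha\beta^{2n}}{2w}\Big)\|\xi\|\quad\text{on }\Xi.$$

Hence $\Theta\le h-h\alpha\beta^{2n}/(2w)$.

The constants $h,\alpha,C_0$ do not depend on $n$ or $q$, and $\vartheta=\beta^{3n}$. So accuracy $\varepsilon=c\beta^{2n}/w$, with a small absolute rational $c$, distinguishes the two cases. Taking $w=3$ proves NP-hardness.

Finally, $\beta^{-n}=(10q)^n=2^{n'+o(n')}$. An algorithm with the stated running time would therefore solve $w$-SAT in time $2^{(1-2\delta)n'+o(n')}$ for every fixed $w$. □

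## 5 A small formulation for box support

Corollary 4.1 shows that a box support does not help under second moment conditions. It does help for a Kantorovich ball in the 1-norm, which is the metric of the portfolio experiments in [11, Example 5.2] and [12].

On a box, the robust constraint reduces to one inequality for each subset of assets. The next lemma certifies all these inequalities through $O(k^2)$ nonnegative polynomials in one variable. For a vector $y$ and a set $A$ of indices, write $y(A):=\sum_{j\in A}y_j$.

**Lemma 5.1** *Let $u\in\mathbb R^k_+$, $U:=\sum_ju_j$ and $y\in\mathbb R^k$, and let $\psi$ be a polynomial of degree at most $d$. Consider the following system in numbers $e_j\ge0$ and polynomials $c$, $\varphi_j$, $F_{ij}$ ($i\ne j$) of degree at most $d$:*

$$\begin{aligned}&F_{ij}+F_{ji}=\varphi_i+\varphi_j,\qquad \textstyle\sum_je_j+a\,c(a)\equiv\psi(a),\\ &F_{ij}(a)\ge0\quad\text{for }a\in[0,U],\\ &y_j\le e_j+u_j\Big(c(a)+(a-u_j)\varphi_j(a)-\sum_{i\ne j}u_iF_{ij}(a)\Big)\quad\text{for }a\in[0,U].\end{aligned}\tag{5.1}$$

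*If (5.1) is solvable, then*

$$y(A)\le\psi(u(A))\quad\text{for all }A\subset\{1,\ldots,k\}.\tag{5.2}$$

*The converse holds if $\psi''\le0$ on $[0,U]$.*

**Proof.** Suppose that (5.1) holds, and put $a=u(A)$. The first identity gives

$$\sum_{i,j\in A,\ i\ne j}u_iu_jF_{ij}(a)=\sum_{j\in A}u_j(a-u_j)\varphi_j(a).$$

Summing the last line of (5.1) over $j\in A$, we obtain

$$y(A)\le e(A)+a\,c(a)-\sum_{i\notin A,\ j\in A}u_iu_jF_{ij}(a)\le\psi(a).$$

Conversely, suppose that (5.2) holds and $\psi''\le0$ on $[0,U]$. Then $\psi(0)\ge0$. The set function that equals $\psi(u(A))$ on nonempty sets and $0$ on the empty set is therefore submodular. By Edmonds' theorem [6], $y$ is dominated by a convex combination of its greedy vectors, one for each ordering of the indices.

The set of $y$ for which (5.1) is solvable is convex and closed under decreasing coordinates. So it suffices to treat a greedy vector. After relabelling, with $t_0:=0$ and $t_j:=u_1+\cdots+u_j$, this vector is

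$$y_j=e_j+\psi(t_j)-\psi(t_{j-1}),\qquad e_1:=\psi(0),\quad e_j:=0\ \ (j>1).$$

Using divided differences, define

$$c(a):=\psi[0,a],\qquad \varphi_j(a):=-\psi[t_{j-1},t_j,a],\qquad F_{ij}:=\begin{cases}\varphi_i+\varphi_j,&i<j,\\0,&i>j.\end{cases}$$

These are polynomials in $a$, and $\varphi_j\ge0$ on $[0,U]$ because $\psi''\le0$. So the first two lines of (5.1) hold. Since $u_i\varphi_i(a)=\psi[t_{i-1},a]-\psi[t_i,a]$, telescoping gives

$$\sum_{i\ne j}u_iF_{ij}(a)=\psi[0,a]-\psi[t_{j-1},a]+t_{j-1}\varphi_j(a).$$

The expression in parentheses in (5.1) thus equals

$$\psi[t_{j-1},a]-(a-t_j)\psi[t_{j-1},t_j,a]=\psi[t_{j-1},t_j].$$

As $u_j\psi[t_{j-1},t_j]=\psi(t_j)-\psi(t_{j-1})$, the last line of (5.1) holds with equality. □

We use two classical facts, stated for even $d$.

(a) A vector $(1,\mu_1,\ldots,\mu_d)$ consists of the moments of a probability measure on a given compact interval if and only if two matrices of order at most $d/2+1$, affine in this vector, are positive semidefinite [14].

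(b) A symmetric matrix polynomial of order $s$ and degree at most $d$ is positive semidefinite on $[0,U]$, $U>0$, if and only if it equals $S_0(a)+a(U-a)S_1(a)$. Here $S_0$ and $S_1$ are sums of squares of matrix polynomials, of degrees at most $d$ and $d-2$ [5]. This is a semidefinite condition of size $O(s^2d^2)$. For $U=0$, a single matrix inequality suffices.

**Theorem 5.1 (Box support)** *Let $\Xi\subset[-1,1]^k$ be a box whose diameter in the 1-norm is at most $D$. Let $\mathcal P$ be the ball (2.3) for the 1-norm, and let $0<\varepsilon\le1/3$.*

*(i) If $l$ is real analytic with $l'>0$ on a neighbourhood of $[z_\lambda-2,\infty)$, then $\rho$ has a semidefinite $\varepsilon$-formulation of size at most*

$$CN\big(k^2\log^2(1/\varepsilon)+\log^4(1/\varepsilon)\big),$$

*where $C$ depends only on $l$, $\lambda$ and $D$.*

*(ii) If $l=\exp$, then $\rho$ has a semidefinite $\varepsilon$-formulation of size at most $CNk^4\log^4(1/\varepsilon)$, where $C$ is an absolute constant.*

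**Proof.** By Kantorovich duality ([7]; see also [11, Section 3.3]),

$$\Phi_x(t)=\inf_{\eta\ge0}\Big\{\eta r+\frac1N\sum_{i=1}^N\max_{\xi\in\Xi}\big[l(-x^T\xi-t)-\eta\|\xi-\xi^i\|_1\big]\Big\}.$$

Let $u^i\ge0$ be the difference between $\xi^i$ and the lower corner of $\Xi$. Put $y^i_j:=u^i_jx_j$ and $U_i:=\sum_ju^i_j\le D$. Since $x\ge0$, the maximum may be restricted to $\xi\le\xi^i$. The objective is convex on this smaller box, so its maximum is attained at a vertex, as observed in [12, Proposition 3.3]. The $i$-th maximum is therefore

$$\max_A\big[l\big(-x^T\xi^i-t+y^i(A)\big)-\eta\,u^i(A)\big].\tag{5.3}$$

At $t=\rho(x)$, all arguments of $l$ lie in $[z_\lambda-2,z_\lambda+2]$ by (2.2). Put $L:=l'(z_\lambda+2)$. For $\eta\ge L$, the maximum (5.3) is attained at $A=\emptyset$. So the infimum over $\eta$ is attained in $[0,L]$. For such a minimizer $\eta$, and with $s_i$ equal to (5.3),

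$$s_i+\eta a\in I:=[\,l(z_\lambda-2),\ l(z_\lambda+2)+LD\,]\quad\text{for all }a\in[0,U_i].\tag{5.4}$$

Let $g:=l^{-1}$ on $I$. Suppose that $p(b)=\sum_{j=0}^dp_jb^j$ is a polynomial, with $d$ even, such that

$$p''\le0\quad\text{and}\quad|p-g|\le\varepsilon\quad\text{on }I.\tag{5.5}$$

Define $\mathcal F$ as the set of $(x,t)$ with $x\in X$ for which there are $t'\le t$, $\eta\ge0$ and $s_1,\ldots,s_N$ with $\eta r+N^{-1}\sum_is_i\le\lambda$, such that the following two conditions hold for each sample $i$.

- There are polynomials $\mu_0=1$, $\mu_1(a)=s_i+\eta a$, $\mu_2,\ldots,\mu_d$ of degree at most $d$ whose values at each $a\in[0,U_i]$ are the moments of a probability measure on $I$.

- System (5.1) is solvable for $u=u^i$, $y=y^i$ and $\psi=\sum_jp_j\mu_j+x^T\xi^i+t'$.

By facts (a) and (b), this is a semidefinite system of size $O(N(k^2d^2+d^4))$. We now verify (2.1).

Let $(x,t)\in\mathcal F$. By Lemma 5.1, Jensen's inequality and (5.5), for all $i$ and $A$,

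$$-x^T\xi^i-t'+y^i(A)\le p\big(s_i+\eta u^i(A)\big)\le g\big(s_i+\eta u^i(A)\big)+\varepsilon.$$

So (5.3), evaluated at $t'+\varepsilon$, is at most $s_i$. Hence $\Phi_x(t'+\varepsilon)\le\lambda$, and $\rho(x)\le t+\varepsilon$.

Conversely, let $t\ge\rho(x)+\varepsilon$. Take $t':=\rho(x)+\varepsilon$, take $\eta$ and $s_i$ as in (5.4), and put $\mu_j(a):=(s_i+\eta a)^j$. The first condition holds by (5.4). The polynomial $\psi(a)=p(s_i+\eta a)+x^T\xi^i+t'$ satisfies $\psi''\le0$ on $[0,U_i]$. It satisfies (5.2) by (5.3) and (5.5). Lemma 5.1 gives the second condition, so $(x,t)\in\mathcal F$.

It remains to bound the degree needed in (5.5).

Part (i). The function $g$ is concave on $I$ and analytic on a neighbourhood of $I$. So $g''$ can be approximated uniformly on $I$ within $\varepsilon'$ by a polynomial of degree $O(\log(1/\varepsilon'))$ [23, Chapter 8]. Subtract $\varepsilon'$ from this polynomial and integrate twice, matching $g$ and $g'$ at an endpoint. Taking $\varepsilon'$ to be a small constant multiple of $\varepsilon$ gives (5.5) with $d=O(\log(1/\varepsilon))$.

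Part (ii). Here $g=\log$ and $I=[\kappa Y,Y]$, where $Y=\lambda e^2(1+D)$ and $\kappa=e^{-4}/(1+D)$. The polynomial

$$p(b):=\log Y-\sum_{j=1}^d\frac{(1-b/Y)^j}j$$

is concave on $I$, and its error is at most $(1-\kappa)^d/(d\kappa)$. So any even $d\ge\kappa^{-1}\log(1/\varepsilon)$ suffices. We may take $D=2k$, which gives $d=O(k\log(1/\varepsilon))$. □

**Remark 5.1** For the robust entropic risk over a 1-norm Kantorovich ball, Theorems 4.1 and 5.1 show that the shape of the support decides the cost of accuracy. The cost is $\varepsilon^{-1/2}$, up to logarithms, on general polytopes, and at most polylogarithmic on boxes. Theorem 5.1 is a statement about asymptotic size. We have not tested it numerically, and the tangent scheme may well be smaller at moderate accuracy. We do not know whether the theorem extends to the Euclidean norm.
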